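# WHEN SMALL LEVERAGE IS ENOUGH: LEAST EMPIRICAL RISK TESTS IN LINEAR MODELS WITH SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of $\sum_i\rho(Y_i-X_i^T\alpha)$ in a linear model with an arbitrary fixed design, $d$ parameters, maximal leverage $h$ and *iid* symmetric errors. The loss is even and convex. Its score $\psi=\rho'$ is bounded and Lipschitz and satisfies mild continuity and nondegeneracy conditions. Suppose the hazard rate of the errors is bounded below on $(0,\infty)$, as it is for log-concave errors, and $\psi'$ is positive and decays at most exponentially. Then $h\to0$, with no restriction on $d$, implies asymptotic normality of all contrasts and chi-square limits for the three classical tests of a fixed number of constraints. The condition on $\psi'$ is also necessary if $\psi'$ is monotone on $[0,\infty)$ and the error density has an exponential lower bound. It can be dropped if $h\log d$ stays below a small constant. The hazard condition can then be dropped as well, provided $\psi'$ is Lipschitz.

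**0. Introduction.** Niemiro (1993) derived the Lagrange multiplier (*LM*), Wald (*W*) and likelihood ratio (*LR*) tests from convexity of the loss and little else. The number $d$ of parameters is fixed in his theory. For linear models with fixed $d$, Bai, Rao and Wu (1992) need only one condition on the design: the largest diagonal entry $h$ of the hat matrix must tend to zero. In the analysis of variance, however, $d$ often grows with the sample size $n$. For least squares this does no harm, since $h\to0$ makes every contrast asymptotically normal, whatever $d$ is (Huber, 1973). The question whether the same holds for robust losses goes back to that paper.

For smooth scores and general designs, the successive sufficient conditions have been $hd^2\to0$ (Huber, 1973), $hd^{3/2}\to0$ (Yohai and Maronna, 1979) and $hn^{1/3}(\log n)^{2/3}\to0$ (Mammen, 1989). The last is the closest result we know of. It allows asymmetric errors, at the cost of a bias term. Since $h\ge d/n$, none of these conditions reaches $d=n^{2/3}$. Dimensions proportional to $n$ have been treated for random designs (El Karoui *et al.*, 2013), and for strongly convex losses under further conditions on a fixed design (Lei, Bickel and El Karoui, 2018). For logistic regression, Chardon, Pathak and Zhivotovskiy (2026) bound the likelihood ratio uniformly over designs, by a quantity that grows with $d$.

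We treat symmetric errors and bounded Lipschitz scores. If the hazard rate of the errors is bounded below, the answer depends on the tail of $\psi'$.

- If $\psi'$ is positive and decays at most exponentially, then $h\to0$ is enough (Theorems 2–4). Moreover, once $h$ is below a constant, all contrasts have exponential tails on the least squares scale, and the *LR* statistic for $p$ true constraints has mean at most $Cp$ (Theorem 1, Proposition 1).
- If $\psi'$ is monotone on $[0,\infty)$ and has no exponential lower bound, while the error density has one, then each of the three tests fails for some designs with $h\to0$ (Theorem 5). This applies to Huber's own loss.
- With no assumption on the tail of $\psi'$, it suffices that $h\to0$ and $h\log d\le c_0$. For Huber's loss only the value of $c_0$ can be improved.

When $\psi'$ is Lipschitz, the last sufficient condition needs neither a density nor any moments of the errors. Least absolute deviations (*LAD*) behave differently: the size of the *LR* test can tend to one as soon as $d^2/n\to\infty$ (Example 3).

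The main difficulty is that, for unrestricted $d$, the empirical risk may be almost flat in some directions. We bound its curvature for one contrast at a time, by a dual vector that puts little weight on large errors. This is Thomson's principle from the theory of electrical networks. The dual vector is built with the help of the solution of the Kadison–Singer problem (Marcus, Spielman and Srivastava, 2015). Poincaré inequalities were used in this subject by Lei, Bickel and El Karoui (2018). The final convexity arguments are those of Pollard (1991) and Niemiro (1993).

**1. Definitions and assumptions.** Let $Y=X\alpha_*+\varepsilon$, where $X$ is a nonrandom $n\times d$ matrix of rank $d$ with rows $X_i^T$. Write $L$ for its column space and $P$ for the orthogonal projection on $L$. Put $h_i=P_{ii}$ and $h=\max_ih_i$. Then

$$\sum_i h_i=d,\qquad |x_i|\le h_i^{1/2}|x|\quad(x\in L).\tag{1}$$

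Here $|\cdot|$ is the euclidean norm; $|\cdot|_1$ will be the $\ell_1$ norm. Let $\alpha_n$ be any measurable minimizer of

$$Q_n(\alpha)=\frac1n\sum_{i=1}^n\rho(Y_i-X_i^T\alpha).$$

The following assumptions are in force except where we say otherwise.

- (A) $\rho$ is even and $\psi=\rho'$ is bounded. Moreover $\psi(t)=\int_0^t\psi'$, where $\psi'$ is a bounded, even, nonnegative Borel function.
- (B) The $\varepsilon_i$ are *iid* with a symmetric distribution $F$, and $\psi'$ is continuous at $F$-almost every point. Both $\lambda=\mathbb E\psi'(\varepsilon_1)$ and $\sigma^2=\mathbb E\psi(\varepsilon_1)^2$ are positive.

Two further conditions will be invoked explicitly.

- (C) $F$ has a density, and $F'(t)\ge(1-F(t))/\beta$ for $t>0$, with some $\beta>0$.
- (D) $\psi'(t)\ge K^{-1}e^{-K|t|}$ for all $t$, with some $K>0$.

Condition (C) holds for symmetric log-concave laws and their finite mixtures. Throughout, $\rho$ and $F$ are fixed, and limits are taken along arbitrary sequences of designs. Positive constants $c,C$ never depend on the design. Functions act on vectors coordinatewise.

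We call $v=X(\alpha_n-\alpha_*)$ the *fit on $L$*. It minimizes $\sum\rho(\varepsilon_i-v_i)$ over $L$, so $\psi(\varepsilon-v)\perp L$. A subspace of $L$ has no larger dimension or leverages, so our results on fits apply to subspaces too.

Under (C), $\varepsilon_1$ is a $\beta$-Lipschitz image of a variable with density $e^{-|t|}/2$, and $\mathbb P(|\varepsilon_1|>t)\le e^{-t/\beta}$. Two known inequalities for products of that density therefore carry over. First (Talagrand, 1991; Maurey, 1991), if $\mathbb P(\varepsilon\in A)\ge1/4$, then with probability at least $1-4e^{-t}$,

$$\varepsilon\in A+\{z+z':\ |z|\le6\beta t^{1/2},\ |z'|_1\le9\beta t\}.\tag{2}$$

Second (see Bobkov and Ledoux, 1997), every Lipschitz function $g$ satisfies

$$\operatorname{Var}g(\varepsilon)\le4\beta^2\,\mathbb E|\nabla g(\varepsilon)|^2.\tag{3}$$

**2. Asymptotic representations.** We begin with a finite-sample bound. For $a\ne0$ let $\operatorname{se}(a)=(a^T(X^TX)^{-1}a)^{1/2}$.

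THEOREM 1. *Assume* (C) *and* (D). *There are $h_0>0$ and $C$, depending only on $\rho$ and $F$, such that for every design with $h\le h_0$, every $a\neq0$ and every $t\ge1$,*

$$\mathbb P\big(|a^T(\alpha_n-\alpha_*)|>Ct\operatorname{se}(a)\big)\le8e^{-t}.$$

The limit theorems hold in each of three cases. The constant $c_0>0$ depends only on $\rho$ and $F$.

- (I) Conditions (C) and (D) hold, and $h\to0$.
- (II) Condition (C) holds, $h\to0$ and $h\log d\le c_0$.
- (III) $\psi'$ is Lipschitz, $h\to0$ and $h\log d\le c_0$.

Let $H$ be a $p\times d$ matrix of rank $p$. It may vary with the design, but $p$ is fixed in all limit statements. Put $L_0=\{X\alpha:H\alpha=0\}$, and let $L_1$ be the orthogonal complement of $L_0$ in $L$. Denote the corresponding projections by $P_0,P_1$. We identify $L_1$ with $\mathbb R^p$ through an orthonormal basis. Define

$$m(\varepsilon)=\min_{v\in L_0}\sum_i\rho(\varepsilon_i-v_i),\qquad M(x)=m(\varepsilon-x)\quad(x\in L_1),\qquad\gamma_n=P_1\psi(\varepsilon).$$

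The function $m$ is even and convex. If $v$ is a fit on $L_0$ and $r=\varepsilon-v$, then

$$m(\varepsilon+z)\le\sum_i\rho(r_i+z_i),\tag{4}$$

with equality at $z=0$. It follows that $m$ is differentiable, $\nabla m(\varepsilon)=\psi(r)$, and $\nabla m$ has Lipschitz constant at most $\sup\psi'$.

THEOREM 2. *In each of the cases* (I)–(III), *for every $R$,*

$$\text{(a)}\quad\sup_{x\in L_1,\,|x|\le R}\big|M(x)-M(0)+x^T\gamma_n-\tfrac12\lambda|x|^2\big|=o_p(1),$$

$$\text{(b)}\quad\sup_{x\in L_1,\,|x|\le R}|\nabla M(x)+\gamma_n-\lambda x|=o_p(1).$$

Both theorems are proved in the Appendix.

THEOREM 3. *In each of the cases* (I)–(III),

$$\widehat x:=P_1X(\alpha_n-\alpha_*)=\lambda^{-1}\gamma_n+o_p(1),\qquad\gamma_n\to_d\mathrm N(0,\sigma^2I_p).$$

*In particular, for every sequence of vectors $a\ne0$,*

$$a^T(\alpha_n-\alpha_*)/\operatorname{se}(a)\to_d\mathrm N(0,\sigma^2/\lambda^2).$$

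P r o o f. The limit of $\gamma_n$ follows from (1) and Lindeberg's theorem. The point $\widehat x$ minimizes the convex function $M$. By Theorem 2(a), with probability tending to one, $M$ is larger on any fixed sphere around $\gamma_n/\lambda$ than at its centre. So $\widehat x$ lies inside that sphere. For the last assertion take $H=a^T$. Then $L_1$ is spanned by the unit vector $X(X^TX)^{-1}a/\operatorname{se}(a)$. ∎

**3. Linear hypotheses.** Consider the hypothesis

(H) $\quad H\alpha_*=b$,

and let $\dot\alpha_n$ minimize $Q_n$ subject to $H\alpha=b$. Let $\widehat\lambda$ and $\widehat\sigma^2$ be the averages of $\psi'$ and $\psi^2$ over the residuals $Y_i-X_i^T\alpha_n$. The statistics are

$$R_n=\widehat\sigma^{-2}|P\psi(Y-X\dot\alpha_n)|^2,\tag{LM}$$

$$W_n=\widehat\lambda^2\widehat\sigma^{-2}(H\alpha_n-b)^T(H(X^TX)^{-1}H^T)^{-1}(H\alpha_n-b),\tag{W}$$

$$\Lambda_n=n(Q_n(\dot\alpha_n)-Q_n(\alpha_n)).\tag{LR}$$

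Define $x_0\in L_1$ by $\{X(\alpha-\alpha_*):H\alpha=b\}=x_0+L_0$. Thus (H) means $x_0=0$.

THEOREM 4. *Suppose one of* (I)–(III) *holds and $|x_0|\to\tau<\infty$. Then $R_n$, $W_n$ and $2\widehat\lambda\widehat\sigma^{-2}\Lambda_n$ all equal*

$$\sigma^{-2}|\gamma_n-\lambda x_0|^2+o_p(1).$$

*Their limit law is $\chi^2(p)$ with noncentrality $\lambda^2\tau^2/\sigma^2$. In particular, it is central under* (H).

P r o o f. By Theorem 1 and by Lemma 2 of the Appendix, the fit on $L$ satisfies $\max_i\mathbb P(|v_i|>\delta)\to0$ for every $\delta>0$. Together with (A), (B) and the law of large numbers, this gives $\widehat\lambda\to_p\lambda$ and $\widehat\sigma\to_p\sigma$. Furthermore,

$$R_n=\widehat\sigma^{-2}|\nabla M(x_0)|^2,\qquad W_n=\widehat\lambda^2\widehat\sigma^{-2}|\widehat x-x_0|^2,\qquad\Lambda_n=M(x_0)-M(\widehat x).$$

It remains to apply Theorems 2 and 3. ∎

The next bound holds for any number of constraints.

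PROPOSITION 1. *Assume* (C), (D), (H) *and $h\le h_0$. Then $\mathbb E\Lambda_n\le Cp$, where $C$ depends only on $\rho$ and $F$.*

P r o o f. By convexity, $\Lambda_n\le|P_1\nabla m(\varepsilon)|\,|\widehat x|$. The map $\nabla m$ is odd and Lipschitz, so (3) gives $\mathbb E|P_1\nabla m(\varepsilon)|^2\le Cp$. Theorem 1 gives $\mathbb E|\widehat x|^2\le Cp$. ∎

We turn to the converse. In it the statistics are computed with the true $\lambda$ and $\sigma$, so the failure is not caused by estimating them.

THEOREM 5. *Assume* (C), *and let $\psi'$ be nonincreasing on $[0,\infty)$. Suppose that either*

(a) *condition* (D) *fails and $F'(t)\ge ce^{-C|t|}$ for all $t$, or*

(b) *$\psi'$ has bounded support and $F'$ is positive everywhere.*

*Then there are two sequences of designs with $h\to0$, and true hypotheses with $p=1$, such that $R_n\to_p0$ and $\Lambda_n\to_p0$ along the first, while $W_n\to_d2\chi^2(1)$ along the second. In case* (b), *$h\log d$ is bounded along both.*

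P r o o f. Let $k\to\infty$ through even integers. We can choose a constant $C_1>0$ and numbers $T=T_k\ge1$ such that

$$\mathbb P(T+2\le\varepsilon_1\le T+3)\ge e^{-C_1T},\qquad\psi'(T)\le e^{-3C_1kT}.$$

In case (a) the first inequality holds for all $T\ge1$ if $C_1$ is large. If the second failed for all $T\ge1$, monotonicity would give (D). In case (b) we use a single $T$ with $\psi'(T)=0$. Put $d=\lceil e^{4C_1kT}\rceil$.

The first design is the one-way classification with $d$ classes of size $k$ and class locations $\alpha^1,\dots,\alpha^d$. Here $h=1/k$. Take $\alpha_*=0$ and test $\theta=0$, where $\theta=d^{-1/2}\sum_j\alpha^j$. Let $G(\theta)$ be the minimum of $nQ_n$ for a given $\theta$, less its overall minimum. We claim that

$$\sup_{|\theta|\le1}G(\theta)\to_p0.\tag{5}$$

Let $V_j(t)=\sum_i\rho(\varepsilon_{ji}-t)$ be the loss in class $j$, and let $m_j$ be its minimizer nearest to zero. The $m_j$ are *iid* and symmetric, and $|m_j|\le\max_i|\varepsilon_{ji}|$. Hence $\sum m_j=O_p((kd)^{1/2})$.

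Call a class *flat* if half of its errors lie in $[T+2,T+3]$ and half in $[-T-3,-T-2]$. For a flat class $V_j'(-1/2)\le0\le V_j'(1/2)$, so $|m_j|\le1/2$, and

$$V_j(m_j+u)-V_j(m_j)\le k\psi'(T)|u|\qquad(|u|\le1).$$

The number of flat classes is binomial with mean at least $d^{3/4}$. With probability tending to one it exceeds $kd^{1/2}$, while $|\theta d^{1/2}-\sum m_j|\le kd^{1/2}$ for all $|\theta|\le1$. Each such $\theta$ can then be reached by moving only the flat classes, each by at most one. The cost is at most $k^2d^{1/2}\psi'(T)\to0$, which proves (5).

Now $\Lambda_n=G(0)$ and $R_n=G'(0)^2/(k\sigma^2)$. Since $G$ is convex and nonnegative, both tend to zero in probability.

For the second design add $k$ observations with location $\theta$, and call their loss $V_0$. Every row of $X$ occurs $k$ times, so $h\le1/k$. The estimate $\theta_n$ minimizes $V_0+G$. By (5) and the one-dimensional quadratic approximation of $V_0$ (Niemiro, 1993, Theorem 1), $k^{1/2}\theta_n\to_d\mathrm N(0,\sigma^2/\lambda^2)$. On the other hand, $X^TX=k(I+aa^T)$ with $a=d^{-1/2}(1,\dots,1)^T$, so $\operatorname{se}(a)^2=1/(2k)$. Therefore $W_n\to_d2\chi^2(1)$.

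In case (b), $T$ is fixed and $\log d=O(k)$. ∎

We end this section with maximum likelihood. If the error density is proportional to $e^{-\rho}$, it is log-concave, and it has an exponential lower bound because $\psi$ is bounded. Integration by parts gives $\lambda=\sigma^2$. Theorems 4 and 5 then give an exact criterion for Wilks's theorem.

COROLLARY. *Let $\rho$ satisfy* (A), *with $\psi'$ nonincreasing on $[0,\infty)$, and let the errors have density proportional to $e^{-\rho}$. Then $2\Lambda_n\to_d\chi^2(p)$, for all sequences of designs with $h\to0$ and all true hypotheses of fixed rank $p$, if and only if* (D) *holds.*

The logistic law and the hyperbolic law, $\rho(t)=(1+t^2)^{1/2}$, satisfy this criterion. Huber's least favourable law does not. Neither does the smooth, strictly log-concave law with $\psi'(t)=e^{-t^2}$.

**4. Examples.**

EXAMPLE 1 (Two-way classification). Consider an additive model for an $I\times J$ table with one observation per cell, $I\ge J$. Here $h=(I+J-1)/(IJ)$, and Mammen's condition requires $I=o(J^2)$. Under (C) and (D), Theorem 4 needs only $J\to\infty$. In cases (II) and (III) it allows $I$ to be as large as $e^{cJ}$.

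EXAMPLE 2 (Huber's loss with heavy tails). Let $\psi(t)=\max(-a,\min(t,a))$. Suppose $F$ is symmetric and has a density bounded away from zero on $[-a-1,a+1]$. Its tails may be arbitrary. Then the conclusion of Theorem 4 under (H) holds whenever $h\to0$ and $h\log d\le c_0$.

To see this, replace each error outside that interval by one of the same sign, with modulus $a+1$ plus an independent standard exponential variable. The new errors satisfy (C). By Lemma 2, with probability tending to one, their fits on $L$ and $L_0$ are unique and have all coordinates less than $1/2$ in modulus. On the cube $\max|v_i|<1$, the old and new empirical risks differ by a constant. So the fits and the statistics coincide.

EXAMPLE 3 (*LAD*). The loss $\rho(t)=|t|$ violates (A). Let $F$ be symmetric, with a density that is positive and continuous at zero. Take the one-way classification with $d$ classes of odd size $k\to\infty$. Let $\alpha_*=0$ and test $\sum\alpha^j=0$.

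All slopes of $V_j$ are odd integers, so $V_j(m_j+u)-V_j(m_j)\ge|u|$. Thus $\Lambda_n\ge|\sum m_j|$. The medians $m_j$ are independent and symmetric. With probability tending to one, at least $cd$ of them exceed $ck^{-1/2}$ in modulus. The Littlewood–Offord inequality, applied to their signs, gives

$$\mathbb P(\Lambda_n\le R)\le C(1+Rk^{1/2})d^{-1/2}+o(1).$$

Hence $\Lambda_n\to_p\infty$ whenever $d/k=d^2/n\to\infty$, although $h\to0$.

Under (C), smoothing repairs the test. The score $\tanh(t/a)$ satisfies (A) and (D). For fixed $a$ and bounded $|x_0|$, the convergence in Theorem 4 is uniform over designs as $h\to0$, because it holds along every sequence. As $a\to0$ we have $\lambda\to2F'(0)$ and $\sigma\to1$. A diagonal argument gives scales $a(h)\to0$, depending on $F$ and $p$, for which the three tests have the usual *LAD* noncentrality $4F'(0)^2\tau^2$ under $h\to0$ alone. For comparison, He *et al.* (2023) prove normality for smoothed quantile regression under $d^{8/3}/n\to0$, with random design and without symmetry.

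EXAMPLE 4 (Asymmetric errors). Symmetry cannot simply be omitted. Let $\rho$ be strictly convex, and let the errors have finite variance and satisfy $\mathbb E\psi(\varepsilon_1)=0$. Suppose the location estimate $m_1$ from $k$ observations is biased for infinitely many $k$. In the one-way classification, the standardized contrast $(k/d)^{1/2}\sum m_j$ has mean $(kd)^{1/2}\mathbb Em_1$, while its variance does not depend on $d$. It diverges if $d$ grows fast enough.

**Appendix.** Write $\|\cdot\|_*$ for the $L^{16/7}$ norm of a random variable. The first lemma replaces a vector by another with the same projection and very little weight on large errors.

LEMMA 1. *Assume* (C) *and let $K>0$. There is $h_1=h_1(K,\beta)>0$ with the following property. Let $\zeta$ be a Borel function with finitely many values, constant on $\{|t|>T_0\}$, where $\mathbb P(|\varepsilon_1|>T_0)>0$. Let $x\in\mathbb R^n$ be nonrandom, and put $z^0=P(x_i\zeta(\varepsilon_i))_{i\le n}$. If $h\le h_1$, there is a random vector $y=y(\varepsilon)$ such that $Py=z^0$ almost surely and*

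$$\sum_i\|y_ie^{K|\varepsilon_i|}\|_*^2\le C\,\mathbb E|z^0|^2.$$

*The constant $C$ depends only on $K,F,\zeta$ and $T_0$.*

P r o o f. Fix an integer $k\ge8K\beta+2$. Corollary 1.5 of Marcus, Spielman and Srivastava (2015) says that vectors $u_i$ with $\sum u_iu_i^T=I$ and $|u_i|^2\le h$ can be split into $k$ groups, in each of which $\|\sum u_iu_i^T\|\le(k^{-1/2}+h^{1/2})^2$. Apply it to the columns of $P$, as vectors in $L$. We obtain a partition $I_1,\dots,I_k$ of the indices, with coordinate projections $\Pi_j$. On $L$,

$$P\Pi_jP\ge1-(k-1)(k^{-1/2}+h^{1/2})^2\ge\frac1{2k}$$

if $h_1$ is small. Put $A_j=\Pi_j(P\Pi_jP)^{-1}P$, the inverse being taken on $L$. Then $A_jz$ is supported by $I_j$, and

$$PA_jz=Pz,\qquad|A_jz|^2\le2k|z|^2.$$

Let $\theta_l=2^{-2^l}$. Choose $T_1<T_2<\dots$ so that $\mathbb P(|\varepsilon_1|>T_l)=\theta_l\,\mathbb P(|\varepsilon_1|>T_{l-1})$. The exponential tail bound gives

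$$e^{2KT_l}\le C\,2^{4K\beta2^l}.\tag{6}$$

Start from $z=z^0$ and perform rounds $l=1,2,\dots$, each made of steps $j=1,\dots,k$. At step $(l,j)$, split $A_jz$ into two parts. The part on $\{i:|\varepsilon_i|\le T_l\}$ is stored as $y^{lj}$, and the other part becomes the new $z$. Almost surely $z$ vanishes after finitely many rounds. So $y=\sum_{l,j}y^{lj}$ satisfies $Py=z^0$.

To compute moments, let $\omega_i=(\zeta(\varepsilon_i),\mathbf 1\{|\varepsilon_i|>T_0\})$. Without changing the joint law, we may write

$$\mathbf 1\{|\varepsilon_i|>T_l\}=\mathbf 1\{|\varepsilon_i|>T_0\}\,\xi_{i1}\cdots\xi_{il},$$

where the $\xi_{im}$ are Bernoulli($\theta_m$) variables, independent of each other and of the $\omega_i$. The vector $z$ entering step $(l,j)$ is independent of $(\xi_{il})_{i\in I_j}$. That step therefore multiplies $\mathbb E|z|^2$ by at most $2k\theta_l$. Consequently,

$$\mathbb E|y^{lj}|^2\le(2k)^{kl}\,2^{-k(2^l-2)}\,\mathbb E|z^0|^2.\tag{7}$$

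We pass to the norm $\|\cdot\|_*$ by hypercontractivity (O'Donnell, 2014, Chapter 10). Let $f$ be a function of independent finite-valued variables whose smallest atoms are $\mu_\nu$, and let $f_S$ be its Hoeffding components. The $(2,16/7)$ inequality, tensorized over the variables, gives

$$\|f\|_*^2\le\sum_S\mathbb Ef_S^2\prod_{\nu\in S}2\mu_\nu^{-1/8}.$$

Each coordinate of $y^{lj}$ is a linear combination of products, with one factor from $z^0$ and one from each step performed. Such a product involves at most $kl+1$ of the $\omega_i$. For each $m\le l$, it involves at most $k(l-m+1)$ of the $\xi_{im}$. Since $\sum_{m\le l}(l-m+1)2^m\le4\cdot2^l$, we get

$$\|y_i^{lj}\|_*^2\le C^{l^2}\,2^{k2^l/2}\,\mathbb E(y_i^{lj})^2.$$

Recall that $y_i^{lj}=0$ if $|\varepsilon_i|>T_l$. By (6), (7) and the choice of $k$,

$$\sum_i\|y_i^{lj}e^{K|\varepsilon_i|}\|_*^2\le C^{l^2}\,2^{-2^l}\,\mathbb E|z^0|^2.$$

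The square roots of these bounds are summable over $l$ and $j$. The triangle inequality in $\ell_2(L^{16/7})$ completes the proof. ∎

P r o o f o f T h e o r e m 1. By (D), the fit $v(e)$ of an error vector $e$ is unique. It is an odd and continuous function of $e$.

*Step 1: comparison of two error vectors.* Let $t\ge1$ and $e'-e=z+z'$, with $z,z'$ bounded as in (2). Denote the residual vectors by $r,r'$. Put $\Delta=r'-r$ and $g=\psi(r')-\psi(r)$. Since $g\perp L$ and $\psi$ is bounded,

$$g^T\Delta=g^T(z+z')\le Ct^{1/2}|g|+Ct.$$

As $\psi$ is monotone and Lipschitz, $|g|^2\le Cg^T\Delta$. Hence $g^T\Delta\le Ct$, and (D) yields

$$\sum_ie^{-K|r_i|}\min(\Delta_i^2,|\Delta_i|)\le Ct.$$

Let $Py=x$ and $S^2=\sum y_i^2e^{2K|r_i|}$. Apply the Cauchy–Schwarz inequality where $|\Delta_i|\le1$, and the bound $|y_i|\le Se^{-K|r_i|}$ elsewhere. This gives $|y^T\Delta|\le CSt$. Therefore

$$|x^T(v(e')-v(e))|=|y^T(z+z'-\Delta)|\le CSt.\tag{8}$$

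Note that $S$ involves the residuals of $e$ only.

*Step 2: two implications.* For $0\le s\le1$ put $v^s=v(s\varepsilon)$. For a unit vector $x\in L$, take $y$ from Lemma 1 with $\zeta\equiv1$. Let $C_2$ be the constant of that lemma, and define

$$U_x^s=\sum_iy_i^2\exp(2K|\varepsilon_i|+2K|v_i^s|).$$

Suppose that

$$\mathbb P(U_x^s\le16C_2)\ge3/4.\tag{9}$$

By symmetry, the set $A=\{Py=x,\ U_x^s\le16C_2,\ x^Tv^s\le0\}$ has probability at least $1/4$. Apply (2) to $A$, and then (8) to the two error vectors multiplied by $s$. Using symmetry again, we obtain

$$\mathbb P(|x^Tv^s|>Ct)\le8e^{-t}\qquad(t\ge1).\tag{10}$$

Let $\mathcal X$ be the finite set of normalized nonzero columns of $P$. For the $i$th of them, $v_i^s=h_i^{1/2}x^Tv^s$. If (9) holds for all $x\in\mathcal X$ and $h_0\le h_1$ is small enough, then (10) implies

$$\max_i\mathbb E\exp(16K|v_i^s|)\le2.\tag{11}$$

In the other direction, (11) and Hölder's inequality with exponents $8/7$ and $8$ give $\mathbb EU_x^s\le2C_2$ for every unit $x\in L$. Thus (11) implies

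$$\mathbb P(U_x^s<16C_2)\ge7/8.\tag{12}$$

*Step 3: continuity.* Consider the set of $s\in[0,1]$ for which (9) holds for all $x\in\mathcal X$. It contains $0$, because $v^0=0$. The variables $U_x^s$ are continuous in $s$, so the set is closed. It is also open, because on it the stronger inequality (12) holds. Hence it contains $s=1$. At $s=1$ we now have (11), therefore (12), and therefore (10), for every unit $x\in L$. Take $x=X(X^TX)^{-1}a/\operatorname{se}(a)$. ∎

We next prepare cases (II) and (III). By (B), $\psi'$ is positive and continuous at some point of the support of $F$. So there are $\delta_0\in(0,1/2]$ and a symmetric set $J$, with $\pi=\mathbb P(\varepsilon_1\in J)>0$, such that $\psi'\ge c$ within distance $2\delta_0$ of $J$.

LEMMA 2. *In cases* (II) *and* (III), *the fit $v$ on $L$ satisfies $\max_i\mathbb P(|v_i|>\delta)\to0$ for every $\delta>0$. With probability tending to one, it is unique, $\max_i|v_i|<\delta_0$, and*

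$$\sum_{i:\,\varepsilon_i\in J}w_i^2\ge\frac\pi2|w|^2\quad\text{for all }w\in L.\tag{13}$$

*In case* (III) *we also have $\lambda x^Tv-x^T\psi(\varepsilon)\to_p0$ for nonrandom unit vectors $x\in L$.*

P r o o f. Let $\mathcal A$ be the event (13). It depends only on the $|\varepsilon_i|$. The quadratic form in (13) is a sum of independent nonnegative forms of norm at most $h$, and its mean is $\pi|w|^2$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\mathcal A^c)\le de^{-\pi/(8h)}$. This tends to zero if $c_0$ is small.

Choose an even convex function $\kappa$, vanishing on $[-\delta_0/2,\delta_0/2]$, such that $\kappa''$ is Lipschitz and equals $1$ outside $[-\delta_0,\delta_0]$. Put $f_i(t)=\rho(\varepsilon_i-t)+\kappa(t)$. If $\varepsilon_i\in J$, then $f_i''\ge c$ almost everywhere. On $\mathcal A$, the function $\sum f_i(v_i)$ is therefore strongly convex on $L$, with a modulus that does not depend on the design. For the rest of the proof, $v$ denotes its minimizer. We shall show that

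$$\mathbb P\big(\mathcal A,\ |v_i|>Ch_i^{1/2}(t^{1/2}+h^{1/2}t)\big)\le8e^{-t}\qquad(t\ge1).\tag{14}$$

Granting this, take $t=c(hh_i)^{-1/2}$ with $c$ small. Then $\mathbb P(\mathcal A,|v_i|\ge\delta_0/2)\le Ch_ie^{-c/(2h)}$. By (1), the sum over $i$ tends to zero if $c_0$ is small. When $\mathcal A$ holds and all $|v_i|<\delta_0/2$, the point $v$ is a strict local minimizer of the original convex criterion, and hence the unique fit. So (14) implies all assertions but the last.

*Case* (II). Let $e\in\mathcal A$, and let $e'-e=z+z'$ as in (2). Write $w$ for the difference of the corresponding minimizers. Strong convexity, the first order conditions and (1) give

$$c|w|^2\le C\sum_i|z_i+z_i'|\,|w_i|\le C(t^{1/2}+h^{1/2}t)|w|.$$

By symmetry, $\mathcal A\cap\{v_i\le0\}$ eventually has probability at least $1/4$. Now (14) follows from (2), (1) and symmetry.

*Case* (III). Condition on moduli $|\varepsilon_i|$ for which $\mathcal A$ holds. The signs may be taken independent and uniform, and $v$ is an odd function of them. Let $w^j$ be the change in $v$ when the $j$th sign is reversed. Subtracting the first order conditions, we get for all $u\in L$

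$$\sum_iu_i\big(f_i'(v_i+w_i^j)-f_i'(v_i)\big)=-a_ju_j,\tag{15}$$

where $a_j=\psi(\varepsilon_j-v_j-w_j^j)+\psi(\varepsilon_j+v_j+w_j^j)$ is bounded. The choice $u=w^j$ shows that $|w^j|\le Ch^{1/2}$.

Let $D=\operatorname{diag}(f_i''(v_i))$. For a unit $x\in L$, let $u\in L$ solve $PDu=x$, so that $|u|\le C$. The $f_i''$ are Lipschitz, so (15) gives

$$x^Tw^j=-a_ju_j+b_j,\qquad|b_j|\le C\sum_i|u_i|(w_i^j)^2.\tag{16}$$

Let $\Gamma$ be the supremum of $\sum_j(x^Tw^j)^2$ over unit vectors $x\in L$. It is finite, and $\sum_j(w_i^j)^2\le h\Gamma$ for every $i$. By the Cauchy–Schwarz inequality,

$$\sum_jb_j^2\le C\sum_j|w^j|^2\sum_iu_i^2(w_i^j)^2\le Ch^2\Gamma.$$

Thus $\Gamma\le C+Ch^2\Gamma$. For small $h$ this gives $\Gamma\le C$, for every choice of signs.

If the squared changes of a function of uniform signs under single reversals always sum to at most $C$, its deviation from the mean exceeds $s$ in modulus with probability at most $2e^{-s^2/C}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.3). Since $x^Tv$ has mean zero, this proves (14). It also gives $\mathbb E(v_i^2;\mathcal A)\le Ch$.

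Finally, let $Z=\lambda x^Tv-x^T\psi(\varepsilon)$. By (16), reversing the $j$th sign changes $Z$ by

$$-a_j(\lambda u_j-x_j)-x_j(a_j-2\psi(\varepsilon_j))+\lambda b_j.$$

Here $|a_j-2\psi(\varepsilon_j)|\le C(|v_j|+h)$. Moreover, $PD(\lambda u-x)=P(\lambda-D)x$, so $|\lambda u-x|\le C|P(D-\lambda)x|$. We have $|D_{ii}-\psi'(\varepsilon_i)|\le C|v_i|$ and, by independence,

$$\mathbb E\big|P\big((\psi'(\varepsilon_i)-\lambda)x_i\big)_{i\le n}\big|^2\le Ch.$$

The conditional mean of $Z$ is zero. The Efron–Stein inequality for the signs now gives $\mathbb E(Z^2;\mathcal A)\le Ch$. ∎

P r o o f o f T h e o r e m 2. Let $v$ be the fit on $L_0$ and $r=\varepsilon-v$. In all three cases,

$$\max_i\mathbb P(|v_i|>\delta)\to0\quad\text{for every }\delta>0.\tag{17}$$

Put $B_i(t)=\rho(r_i-t)-\rho(r_i)+t\psi(r_i)$. Since $\psi(r)\perp L_0$,

$$q(x):=M(x)-M(0)+x^T\psi(r)=\min_{w\in L_0}\sum_iB_i(x_i+w_i).$$

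Fix $x\in L_1\cong\mathbb R^p$. By (1), $\max_i|x_i|\to0$.

*Step 1: a dual vector.* Fix $\eta>0$. By (B), we can choose $\delta\in(0,\delta_0]$ so that the infimum $\phi^-(t)$ and the supremum $\phi^+(t)$ of $\psi'$ on $[t-2\delta,t+2\delta]$ satisfy

$$\lambda-\eta<\mathbb E\phi^-(\varepsilon_1)\le\mathbb E\phi^+(\varepsilon_1)<\lambda+\eta.$$

Choose $\zeta$ with $0\le\zeta\le\phi^-$ and $\mathbb E\zeta(\varepsilon_1)\ge\lambda-\eta$. In case (I), take it as in Lemma 1 and equal to zero on $\{|t|>T_0\}$; this is possible because $F$ has no atoms. Put $y_i^0=x_i\zeta(\varepsilon_i)$. Since $P_0x=0$,

$$\mathbb E|P_0y^0|^2=\operatorname{Var}\zeta(\varepsilon_1)\sum_ix_i^2(P_0)_{ii}\to0.\tag{18}$$

Let $D_i^-$ and $D_i^+$ be the infimum and the supremum of $\psi'$ on $[r_i-\delta,r_i+\delta]$. When $|v_i|\le\delta$, both lie between $\phi^-(\varepsilon_i)$ and $\phi^+(\varepsilon_i)$. Hence

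$$\vartheta_i=\zeta(\varepsilon_i)\mathbf 1\{|v_i|\le\delta\}/D_i^-\in[0,1],$$

with the convention $0/0=0$. We claim that, with probability tending to one, there is a vector $u$ such that

$$(D_i^-u_i)_{i\le n}\perp L_0,\qquad u_i=\vartheta_ix_i+e_i,\qquad|e|=o_p(1).\tag{19}$$

In case (I), apply Lemma 1 to $L_0$ to get $y$ with $P_0y=P_0y^0$. Put $u_i=(y_i^0-y_i)/D_i^-$. By (D), $1/D_i^-\le Ce^{K|\varepsilon_i|+K|v_i|}$. So, by Hölder's inequality and (11),

$$\mathbb E|e|^2\le C\sum_ix_i^2\,\mathbb E\big(e^{2K|v_i|};|v_i|>\delta\big)+C\sum_i\|y_ie^{K|\varepsilon_i|}\|_*^2.$$

Here $C$ may depend on $\zeta$. The first sum tends to zero by (11) and (17), and the second by Lemma 1 and (18).

In cases (II) and (III), Lemma 2 shows that, with probability tending to one, $\sum D_i^-w_i^2\ge c|w|^2$ on $L_0$. We can then solve the orthogonality condition in (19) for $e\in L_0$. The solution satisfies

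$$|e|\le C|P_0y^0|+C\Big(\sum_ix_i^2\mathbf 1\{|v_i|>\delta\}\Big)^{1/2}=o_p(1).$$

This proves the claim.

*Step 2: curvature.* For $|a|\le\delta$ and all $t$, we have $B_i(t)\ge D_i^-(at-a^2/2)$. For $|t|\le\delta$, we have $B_i(t)\le D_i^+t^2/2$. With probability tending to one, all $|u_i|$ and $|x_i|$ are at most $\delta$. Use $a=su_i$ and (19) for a lower bound, and $w=0$ for an upper bound. We obtain, simultaneously for all $0<s\le1$,

$$\sum_iD_i^-(2u_ix_i-u_i^2)\le\frac{2q(sx)}{s^2}\le\sum_iD_i^+x_i^2.\tag{20}$$

Since $2\vartheta_i-\vartheta_i^2\ge\vartheta_i$, the left side is at least $\sum x_i^2\zeta(\varepsilon_i)\mathbf 1\{|v_i|\le\delta\}+o_p(1)$. By (17) and Chebyshev's inequality, this is at least $(\lambda-\eta)|x|^2+o_p(1)$. In the same way, the right side is at most $(\lambda+\eta)|x|^2+o_p(1)$. As $\eta$ is arbitrary,

$$q(x)\to_p\tfrac12\lambda|x|^2.\tag{21}$$

For random convex functions on $\mathbb R^p$, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). If the limit is differentiable, the gradients also converge uniformly on compact sets (Niemiro, 1993, Appendix). Both facts apply to $q$.

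*Step 3: the score.* It remains to show that

$$P_1\psi(r)=\gamma_n+o_p(1).\tag{22}$$

In case (III), Lemma 2 applied to $L$ gives $\lambda\widehat x=\gamma_n+o_p(1)$. In particular, $\widehat x=O_p(1)$. Since $\widehat x$ minimizes $M$, we have $P_1\psi(r)=\nabla q(\widehat x)=\lambda\widehat x+o_p(1)$, and (22) follows.

In cases (I) and (II), consider $Z(\varepsilon)=x^T\nabla m(\varepsilon)-x^T\psi(\varepsilon)$. This function is odd and Lipschitz. The Hessian $N=\nabla^2m(\varepsilon)$ exists almost surely. By (4), $0\le N\le D^+$ as quadratic forms, where $D^+=\operatorname{diag}(D_i^+)$. Hence

$$|(D^+-N)x|^2\le C\,x^T(D^+-N)x.$$

Letting $s\to0$ in (20), we get $x^T(D^+-N)x\le2\eta|x|^2+o_p(1)$, and the left side is bounded. Also, by (17),

$$\limsup\,\max_i\mathbb E|D_i^+-\psi'(\varepsilon_i)|\le2\eta.$$

Since $\nabla Z=Nx-(\psi'(\varepsilon_i)x_i)_{i\le n}$, these estimates give $\limsup\mathbb E|\nabla Z|^2\le C\eta|x|^2$, where $C$ depends only on $\sup\psi'$. The number $\eta$ is arbitrary and $\mathbb EZ=0$, so (3) gives $\mathbb EZ^2\to0$. Letting $x$ run through a basis of $L_1$ proves (22).

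Parts (a) and (b) follow from (22) and the uniform versions of (21). ∎

## References

Z. D. Bai, C. R. Rao and Y. Wu (1992), *M-estimation of multivariate linear regression parameters under a convex discrepancy function*, Statist. Sinica 2, 237–254.

S. Bobkov and M. Ledoux (1997), *Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution*, Probab. Theory Related Fields 107, 383–400.

S. Boucheron, G. Lugosi and P. Massart (2013), *Concentration Inequalities*, Oxford University Press.

H. Chardon, R. Pathak and N. Zhivotovskiy (2026), *Beyond modern asymptotics for log-likelihood ratios in logistic regression*, arXiv:2608.02507.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu (2013), *On robust regression with high-dimensional predictors*, Proc. Natl. Acad. Sci. USA 110, 14557–14562.

X. He, X. Pan, K. M. Tan and W.-X. Zhou (2023), *Smoothed quantile regression with large-scale inference*, J. Econometrics 232, 367–388.

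P. J. Huber (1973), *Robust regression: asymptotics, conjectures and Monte Carlo*, Ann. Statist. 1, 799–821.

L. Lei, P. J. Bickel and N. El Karoui (2018), *Asymptotics for high dimensional regression M-estimates: fixed design results*, Probab. Theory Related Fields 172, 983–1079.

E. Mammen (1989), *Asymptotics with increasing dimension for robust regression with applications to the bootstrap*, Ann. Statist. 17, 382–400.

A. W. Marcus, D. A. Spielman and N. Srivastava (2015), *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. 182, 327–350.

B. Maurey (1991), *Some deviation inequalities*, Geom. Funct. Anal. 1, 188–197.

W. Niemiro (1993), *Least empirical risk procedures in statistical inference*, Appl. Math. (Warsaw) 22, 55–67.

R. O'Donnell (2014), *Analysis of Boolean Functions*, Cambridge University Press.

D. Pollard (1991), *Asymptotics for least absolute deviation regression estimators*, Econometric Theory 7, 186–199.

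M. Talagrand (1991), *A new isoperimetric inequality and the concentration of measure phenomenon*, in: Lecture Notes in Math. 1469, Springer, 94–124.

J. A. Tropp (2012), *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 389–434.

V. J. Yohai and R. A. Maronna (1979), *Asymptotic behavior of M-estimators for the linear model*, Ann. Statist. 7, 258–268.
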